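\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}

\title{Exact Gossip Averaging in Near-Optimal Time\\ for Any Number of Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two deterministic gossip algorithms for decentralised learning that compute exact averages in a network of any size $n$. An agent talks to at most $k$ peers per round and keeps nothing but its current value. The first algorithm finishes within $\lceil\log_{k+1}n\rceil+6$ rounds. No protocol can use fewer than $\lceil\log_{k+1}n\rceil$, and the best previous guarantee in this model for general $n$ was $2\log_{k+1}n+2$. The second algorithm is periodic and is exact over \emph{every} window of $\log_{k+1}n+O(\sqrt{\log_{k+1}n})$ consecutive rounds. An update injected at any time is therefore shared exactly, with asymptotically minimal delay.
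\end{abstract}

\section{Introduction}

Decentralised learning algorithms alternate local updates with gossip, in which each agent replaces its model by a weighted average of its own model and those of a few peers \cite{lian,koloskova}. Gossip usually reaches the network average only in the limit. However, a well-chosen sequence of partners and weights reaches it exactly after finitely many rounds. Such sequences are used as communication topologies for stochastic gradient descent and gradient tracking \cite{ying,takezawa,nguyen}, and their length controls the network-dependent terms in the convergence rates. We determine the shortest possible length up to an additive constant.

\paragraph{Exact Gossip Averaging}
There are $n$ agents, any two of which may be connected. Agent $i$ holds a value $x_i$; vectors are treated coordinatewise.
\begin{itemize}
\item A \emph{round} replaces $x$ by $Wx$. The matrix $W$ is symmetric and nonnegative, has unit row sums, and has at most $k$ nonzero off-diagonal entries in each row. Agent $i$ is \emph{idle} if $W_{ii}=1$.
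\item A \emph{schedule} is a sequence of rounds $W_1,\dots,W_T$, chosen without looking at the values. It is \emph{exact} if $W_T\cdots W_1=J$, where $J:=\one\one^\top/n$.
\end{itemize}
Let $\tau_k(n)$ be the least length of an exact schedule. In the one-peer case, $k=1$, a round is a matching. A matched pair with values $(\alpha,\beta)$ and \emph{weight} $\lambda\in[0,1]$ moves to $((1-\lambda)\alpha+\lambda\beta,\ \lambda\alpha+(1-\lambda)\beta)$.

\paragraph{The factor-two gap}
After $T$ rounds an agent's value depends on at most $(k+1)^T$ inputs. In the other direction, the best general construction known to us is the Base-$(k+1)$ Graph of Takezawa et al.\ \cite{takezawa}. Together these give
\begin{equation}\label{eq:known}
\lceil\log_{k+1}n\rceil\ \le\ \tau_k(n)\ \le\ 2\log_{k+1}n+2 .
\end{equation}
A hypercube attains the lower bound when $n$ is a power of $k+1$. For other $n$, the construction of \cite{takezawa} averages inside groups of convenient sizes, corrects the group means, and then averages again. This second pass causes the factor two.

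Removing the second pass meets two difficulties. First, surplus agents cannot hand over their values and drop out, because every round preserves the sum of the values. Second, a divisibility problem can arise at each of the logarithmically many scales, so the network cannot afford to spend a round on each of them.

\paragraph{The Peeling Exact Gossip Algorithm (PEG)}
Our first algorithm runs one hypercube without interruption. Each round of a hypercube multiplies the number of agents that hold identical values. We use the spare copies to peel off, at every scale, a group that has a convenient size and exactly the right mean. That group then finishes by itself. Peeling delays only the agents that leave, so the delays at different scales do not add up.

\paragraph{Anytime Exactness}
A learning algorithm produces updates in every round, including rounds in the middle of a schedule. We say that an infinite schedule has \emph{window} $w$ if every $w$ consecutive rounds multiply to $J$. The rounds of a hypercube commute, so repeating them gives window $\log_{k+1}n$. Repeating a general exact schedule guarantees only about twice its length. With \eqref{eq:known}, this is about $4\log_{k+1}n$.

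\paragraph{The Anytime Peeling Exact Gossip Algorithm (APEG)}
Our second algorithm restores commutativity for every $n$, including primes. It arranges the agents in a short chain of multidimensional boxes. It averages along one axis at a time using PEG, and it equalises the boxes by an operation that commutes with all of these averages.

\paragraph{Main contributions}
Theorem~\ref{thm:peg} shows that $\tau_k(n)\le\lceil\log_{k+1}n\rceil+6$ for all $n$ and $k$, which closes the gap in \eqref{eq:known} up to six rounds. Theorem~\ref{thm:apeg} shows that the shortest window is $(1+o(1))\log_{k+1}n$ as $\log_{k+1}n\to\infty$. Both constructions are explicit, and the proofs are self-contained.

\section{Exact Averaging and the PEG Algorithm}

Fix $k$ and write $\tau=\tau_k$. Let $\mu$ be the mean of the inputs. Statements about values are meant to hold for every input. A \emph{block} is a set of agents that hold equal values. A set $S$ is \emph{balanced} if its values sum to $|S|\mu$. The difference of two nested balanced sets is balanced. A balanced set stays balanced as long as its members talk only to each other.

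\paragraph{Grid averaging}
We use three elementary bounds:
\begin{equation}\label{eq:grid}
\tau(m)\le1\ \text{ for } m\le k+1,\qquad \tau(ab)\le\tau(a)+\tau(b),\qquad \tau(3)\le3 .
\end{equation}
For the first, use the complete graph. For the second, arrange the agents in an $a\times b$ grid, average every row, and then average every column. For the third, average agents 1 and 2, and then match agents 2 and 3 with weight $2/3$. Agent 3 now holds the mean, and averaging agents 1 and 2 again finishes.

\paragraph{Cutting Protocol for PEG}
The protocol takes disjoint blocks $B_1,\dots,B_g$ with values $v_1,\dots,v_g$, and amounts $\gamma_1,\dots,\gamma_g>0$ whose sum is an integer $N$. Partition $[0,N)$ into consecutive half-open intervals $I_1,\dots,I_g$ of lengths $\gamma_1,\dots,\gamma_g$. Call $[0,1),\dots,[N-1,N)$ the \emph{cells}. The amounts are \emph{admissible} if each cell meets at most $k+1$ intervals and each $I_i$ meets at most $|B_i|$ cells. For admissible amounts, one round proceeds as follows.
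\begin{enumerate}
\item[(1)] Assign a different agent of $B_i$ to each cell that $I_i$ meets.
\item[(2)] In each cell, choose one assigned agent as the centre. Join it to every other agent assigned to that cell. The edge to an agent of $B_i$ has weight equal to the length of the intersection of $I_i$ with the cell.
\item[(3)] Fill the diagonal so that the rows sum to one. Let $R$ be the set of centres.
\end{enumerate}
The graph is a disjoint union of stars of degree at most $k$, and the weights in each star sum to at most one. So this is a valid round. Each centre receives the integral over its cell of the step function that equals $v_i$ on $I_i$. After the round, therefore,
\begin{equation}\label{eq:cut}
|R|=N\qquad\text{and}\qquad\sum_{h\in R}x_h=\sum_{i=1}^g\gamma_iv_i .
\end{equation}
The centre of a cell contained in $I_i$ is an \emph{idle} agent of $B_i$. Such agents can do other work in the same round.

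\paragraph{PEG algorithm}
Let $n\ge12$; smaller networks are treated in the proof. The algorithm uses a scale $g$, which is a product of integers not exceeding $k+1$, and three small integers $c,d,e$. They are chosen in Step 3 below.
\begin{enumerate}
\item[(1)] Split off a balanced set $K$ of $cg$ agents (Lemma~\ref{lem:split}).
\item[(2)] Average $K$ in $g$ groups of $c$. Meanwhile, if $e>0$, split off a balanced set $U$ of $eg$ agents from the complement of $K$.
\item[(3)] Apply the peeling schedule of Proposition~\ref{prop:peel} to $K$. It gives the value $\mu$ to a set $R\subseteq K$ of $n-(d+e)g$ agents.
\item[(4)] As soon as $U$ is formed, average it on a grid. Do the same for the remaining $dg$ agents as soon as they are free.
\end{enumerate}

\subsection{Results for PEG}

\begin{theorem}\label{thm:peg}
For all $n\ge1$ and $k\ge1$,
\[
\lceil\log_{k+1}n\rceil\ \le\ \tau_k(n)\ \le\ \lceil\log_{k+1}n\rceil+6 .
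\]
\end{theorem}

The lower bound holds for every protocol in which an agent hears from at most $k$ others per round. Thus extra memory, long messages, directed links and nonlinear updates can together save at most six rounds over PEG.

The upper bound is smaller than that of \eqref{eq:known} whenever $n\ge(k+1)^5$. For example, with $k=1$ and $n=2^{20}+1$, the proof below gives 26 rounds, whereas \eqref{eq:known} guarantees 42. The additive term cannot be removed altogether. If $k=1$ and $n\ge3$ is odd, some agent is idle in the first round, so its value needs at least $\lceil\log_2n\rceil+1$ rounds to reach everyone \cite{knodel}.

\subsubsection*{Communication Complexity}
For $k=1$, PEG uses at most $\frac n2(\lceil\log_2n\rceil+6)$ pairwise exchanges. This is optimal up to $O(n)$, by a known entropy argument (see \cite{ko,janzer}). The rows of $W_t\cdots W_1$ are probability vectors. Their total entropy must rise from $0$ to $n\log_2n$ bits, and one exchange adds at most two bits. So the same schedule is asymptotically optimal in both rounds and messages.

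\subsubsection*{Proof of Theorem~\ref{thm:peg}}
The lower bound was explained before \eqref{eq:known}. The upper bound combines two subroutines. The first is proved in Appendix~\ref{ap:split}, and the second directly after this proof.

\medskip\noindent\textbf{Step 1: Split a set without changing its mean.}
Put $\sigma=3$ if $k=1$, and $\sigma=2$ otherwise.

\begin{lemma}[Splitting]\label{lem:split}
Let $S$ be a set of at least four agents, and let $N$ be an integer with $1/4\le N/|S|\le3/4$. There are a schedule of $\sigma$ rounds on $S$ and a set $R\subseteq S$ of $N$ agents such that, for every input, the final mean of $R$ equals the mean of $S$.
\end{lemma}

This settles $n\le11$, where seven one-peer rounds suffice. For $n=5,7,11$, split off three agents and average the two parts separately, for a total of six rounds. Hence $\tau(10)\le7$. The other cases follow from \eqref{eq:grid}, and $\tau(1)=0$. From now on $n\ge12$.

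\medskip\noindent\textbf{Step 2: Give the mean to a prescribed number of agents.}

\begin{proposition}[Peeling]\label{prop:peel}
Let $g=q_1\cdots q_j$, where $j\ge0$ and each $q_t$ is an integer in $[2,k+1]$. Let $K$ be a balanced set consisting of $g$ disjoint blocks of $c$ agents each. For every integer $N$ with $4g\le N\le(c-1)g$, there are a set $R\subseteq K$ of $N$ agents and a schedule of $j+3$ rounds on $K$ such that:
\begin{enumerate}
\item[(i)] the agents of $K\setminus R$ are idle after the first round;
\item[(ii)] at the end, every agent of $R$ holds $\mu$.
\end{enumerate}
\end{proposition}

There is no divisibility condition on $N$. Note also that (i) and (ii) force $R$ to be balanced from the end of the first round onwards.

\medskip\noindent\textbf{Step 3: Choose the sizes.}
Put $(c,\xi)=(8,11)$ if $k=1$, and $(c,\xi)=(9,12)$ otherwise. Let $g$ be the largest number not exceeding $n/\xi$ that has the form $u(k+1)^i$, with integers $1\le u\le k$ and $i\ge0$. Consecutive numbers of this form have ratio at most two, so $n/g\in[\xi,2\xi)$. Moreover, $g$ is a product of $j:=\lceil\log_{k+1}g\rceil$ integers in $[2,k+1]$. Choose $(d,e)$ as follows.
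\[
\begin{array}{c|c|ccccc}
k=1 & n/g & [11,12) & [12,15) & [15,18) & [18,21) & [21,22)\\
 & (d,e) & (4,2) & (8,0) & (8,3) & (8,6) & (8,8)\\ \hline
k\ge2 & n/g & [12,13) & [13,17) & [17,21) & [21,24) & \\
 & (d,e) & (6,0) & (9,0) & (9,4) & (9,8) &
\end{array}
\]
In every case,
\[
\frac14\le\frac{cg}{n}\le\frac34,\qquad
4\le\frac ng-d-e\le c-1,\qquad
\frac14\le\frac{eg}{n-cg}\le\frac34\ \text{ if }e>0 .
\]
Since $n\ge12$, we also have $n-cg\ge4$ whenever $e>0$. Thus Lemma~\ref{lem:split} applies to both splits in PEG. Proposition~\ref{prop:peel} applies with $N=n-(d+e)g$.

\medskip\noindent\textbf{Step 4: Count the rounds.}
After round $\sigma$, both $K$ and its complement are balanced. After round $t_0:=\sigma+\tau(c)$, the set $K$ consists of $g$ blocks of size $c$. The agents then finish in three disjoint sets.
\begin{itemize}
\item The set $U$ is balanced after round $2\sigma$. By \eqref{eq:grid}, it finishes by round $2\sigma+\tau(e)+j$.
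\item The set $R$ is balanced after round $t_0+1$. It finishes by round $t_0+3+j$.
\item The other $dg$ agents are therefore balanced and free after round $\max\{2\sigma,t_0+1\}$. They need at most $\tau(d)+j$ further rounds.
\end{itemize}
Bounding $\tau(c)$, $\tau(d)$ and $\tau(e)$ by \eqref{eq:grid} gives the following finishing times.
\[
\begin{array}{c|ccc|c}
 & U & R & \text{others} & \lceil\log_{k+1}n\rceil\text{ is at least}\\ \hline
k=1 & j+10 & j+9 & j+10 & j+4\\
2\le k\le7 & j+7 & j+7 & j+7 & j+1\\
k\ge8 & j+5 & j+6 & j+5 & j
\end{array}
\]
The last column follows from $n\ge11\cdot2^j$, from $n\ge12g\ge(k+1)g$, and from $n\ge g$, respectively. In each row, all agents hold $\mu$ within $\lceil\log_{k+1}n\rceil+6$ rounds. \qed

\subsubsection*{Proof of Proposition~\ref{prop:peel}}
For $0\le t\le j$, let $g_t=g/(q_1\cdots q_t)$. Define
\[
N_0=N,\qquad N_{t+1}=N_t-2g_t .
\]
By induction $N_t\ge4g_t$, since this inequality gives $N_{t+1}\ge2g_t\ge4g_{t+1}$. Write
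\[
N_t=a_tg_t+r_t,\qquad 0\le r_t<g_t .
\]
A \emph{stock of level $t$} is a family of $g_t$ disjoint blocks such that:
\begin{itemize}
\item the unweighted mean of the $g_t$ block values is $\mu$;
\item every block has at least $a_t+1$ agents;
\item at least $r_t$ blocks have at least $a_t+2$ agents.
\end{itemize}
The given blocks form a stock of level 0. Indeed $a_0\le c-1$, and $a_0\le c-2$ if $r_0>0$.

Suppose that we have a stock of level $t$ after round $t$. We construct round $t+1$ on its agents. This round produces a balanced set $R_t$ of $N_t$ of these agents. If $t<j$, it also produces a stock of level $t+1$ inside $R_t$.

\medskip\noindent\emph{Cutting.}
Use the cutting protocol with all amounts equal to $y=N_t/g_t$. The integers
\[
\nu_i=\lfloor iy\rfloor-\lfloor(i-1)y\rfloor,\qquad 1\le i\le g_t,
\]
belong to $\{a_t,a_t+1\}$ and sum to $N_t$. So exactly $r_t$ of them equal $a_t+1$; call these indices \emph{long}. The interval $I_i=[(i-1)y,iy)$ meets at most $\nu_i+1$ cells and contains at least $\nu_i-1$ cells. Since $y\ge4$, each cell meets at most two intervals. Order the blocks so that those with long indices have at least $a_t+2$ agents. The amounts are then admissible.

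Let $R_t$ be the set of centres. By \eqref{eq:cut}, it has $N_t$ agents, whose values sum to $yg_t\mu=N_t\mu$. Every block contains at least $a_t-1$ idle members of $R_t$. Every block with a long index contains at least $a_t$.

\medskip\noindent\emph{Merging, in the same round.}
Suppose $t<j$, and put $q=q_{t+1}$. Divide the blocks into $g_{t+1}$ groups of $q$, so that $\lfloor r_t/q\rfloor$ groups consist entirely of blocks with long indices. Within each group, form disjoint teams that contain one idle member of $R_t$ from each block. Form $a_t$ teams in each of those $\lfloor r_t/q\rfloor$ groups, and $a_t-1$ teams in each other group. Every team averages its values. The degree is $q-1\le k$, and $R_t$ stays balanced because all teams lie inside it.

The teams of one group together form a new block, whose value is the mean of the $q$ old values. Hence the new block values have unweighted mean $\mu$. Every new block has at least $q(a_t-1)$ agents, and $\lfloor r_t/q\rfloor$ of them have $qa_t$ agents.

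To check that these sizes suffice, write $r_t=bg_{t+1}+r'$, where $0\le b\le q-1$ and $0\le r'<g_{t+1}$. Then
\[
N_{t+1}=\bigl(q(a_t-2)+b\bigr)g_{t+1}+r',
\]
so $a_{t+1}=q(a_t-2)+b$ and $r_{t+1}=r'$. There are two cases.
\begin{itemize}
\item If $b\le q-2$, every new block has at least $q(a_t-1)\ge a_{t+1}+2$ agents.
\item If $b=q-1$, every new block has at least $q(a_t-1)=a_{t+1}+1$ agents. Also $r_t=(q-1)g_{t+1}+r'\ge qr'$. So at least $r_{t+1}$ new blocks have $qa_t\ge a_{t+1}+2$ agents.
\end{itemize}
In both cases the new blocks form a stock of level $t+1$ inside $R_t$.

\medskip\noindent\emph{Finishing.}
We have constructed sets $R_0\supseteq R_1\supseteq\dots\supseteq R_j$. For $t<j$, the cutting and merging of round $t+2$ take place inside $R_t$. After that round, both $R_t$ and $R_{t+1}$ are balanced, and hence so is $R_t\setminus R_{t+1}$. This difference takes no part in later cutting or merging. Its size is
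\[
2g_t=2q_{t+1}\cdots q_j .
\]
By \eqref{eq:grid}, it can average itself in $1+(j-t)$ rounds. It therefore finishes by round
\[
(t+2)+1+(j-t)=j+3,
\]
whatever the value of $t$. Finally, the stock of level $j$ is a single block with value $\mu$, so every agent of $R_j$ holds $\mu$. Take $R=R_0$. \qed

\section{Anytime Exactness and the APEG Algorithm}

We now use PEG as a subroutine to write $J$ as a product of commuting factors, each of which takes few rounds. Let $\Lambda=\log_{k+1}n$. If $\Lambda<100$, APEG simply repeats the schedule of Theorem~\ref{thm:peg}. Otherwise put $s=\lfloor\sqrt\Lambda\rfloor$.

\paragraph{Chains of Boxes}
Write $[z]=\{1,\dots,z\}$. A \emph{box} is a set of agents indexed by $[z_1]\times\dots\times[z_s]$. A \emph{line in direction $l$} is obtained by fixing every coordinate except the $l$th. Disjoint boxes $X_1,\dots,X_p$ form a \emph{chain} if each $X_{i+1}$ either has the same sides as $X_i$, or differs from it only in that one side is multiplied by a factor in $[1/4,3/4]$.

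\begin{lemma}[Boxes]\label{lem:boxes}
If $s\ge10$ and $n\ge2^{s^2}$, the agents can be partitioned into a chain of $p\le7s$ boxes, all of whose sides are at most $4n^{1/s}$. Every side is at least four.
\end{lemma}

\paragraph{APEG Exchange Protocol}
Neighbouring boxes communicate line by line, using the next lemma. Here $J_A$ denotes the averaging matrix on a set $A$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A$ and $B$ be disjoint sets with $|A|\ge4$ and $|B|/|A|\in[1/4,3/4]\cup\{1\}$. Let $\lambda\in[0,1]$. There is a schedule of at most seven rounds on $A\cup B$ whose product $H$ commutes with $J_A\oplus J_B$. If all of $A$ holds $\alpha$ and all of $B$ holds $\beta$, then afterwards all of $B$ holds $\lambda\alpha+(1-\lambda)\beta$.
\end{lemma}

Let $n_i=|X_1|+\dots+|X_i|$. For $1\le i<p$, define an operation $G_i$ as follows. Take the direction in which $X_i$ and $X_{i+1}$ differ, or direction 1 if their sides are equal. Pair the lines of $X_i$ and $X_{i+1}$ in this direction that have the same fixed coordinates. On every pair, run the same schedule from Lemma~\ref{lem:exchange}, with $A\subseteq X_i$, $B\subseteq X_{i+1}$ and $\lambda=n_i/n_{i+1}$.

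\paragraph{APEG Algorithm}
The algorithm repeats the $s+1$ phases $P_1,\dots,P_s,E$ forever.
\begin{enumerate}
\item[(1)] In phase $P_l$, every line in direction $l$, in every box, averages itself by Theorem~\ref{thm:peg}.
\item[(2)] Phase $E$ consists of $p-1$ sweeps. Sweep $h$ applies $G_1,G_2,\dots,G_{p-h}$ in this order. The sweeps overlap: time is divided into slots of seven rounds, and $G_i$ of sweep $h$ runs in slot $i+2(h-1)$.
\end{enumerate}

\subsection{Results for APEG}

\begin{theorem}\label{thm:apeg}
For all $k\ge1$ and $n\ge k+1$, APEG has a window
\[
w\ \le\ \log_{k+1}n+205\sqrt{\log_{k+1}n}.
\]
No schedule has a window smaller than $\log_{k+1}n$.
\end{theorem}

The constant has not been optimised, and the gain over repeating PEG is asymptotic. The proof shows that the phases commute and multiply to $J$, so it does not matter which phase comes first. It is given in Appendices~\ref{ap:apeg} and~\ref{ap:apeglemmas}.

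\begin{corollary}\label{cor:learning}
Suppose that the agents start from a common model and run $x(t)=W_t\bigl(x(t-1)+u(t)\bigr)$ with the APEG schedule. The local updates $u_i(t)$ are arbitrary and may be chosen adaptively. Write a bar for a network mean. Then, in any norm, for every agent $i$ and time $t$,
\[
\|x_i(t)-\bar x(t)\|\ \le\sum_{r=\max\{1,\,t-w+2\}}^{t}\ \max_h\|u_h(r)-\bar u(r)\| .
\]
\end{corollary}

\begin{proof}
We have $x(t)-Jx(t)=\sum_{r=1}^tW_t\cdots W_r(I-J)u(r)$. A term vanishes if it contains at least $w$ rounds. In every other term, the rows of $W_t\cdots W_r$ are probability vectors.
\end{proof}

The theorem also applies to the sharing of sufficient statistics. Korda, Sz\"or\'enyi and Li \cite{korda} gossip the statistics of each round in a separate buffer slot, and use them only after a delay. With random partners, their delay is of order $\log(nt)$ at time $t$, and the observations receive approximately equal weights. Running the same buffers over APEG gives every agent exactly the pooled statistics after the fixed delay $w$.

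\section{Related Work and Discussion}

\paragraph{Relationship to existing literature}
Three lines of work are close to this one. The first designs exact topologies for decentralised learning. Ying et al.\ \cite{ying} showed that the directed one-peer exponential graph is exact when $n$ is a power of two. Nguyen et al.\ \cite{nguyen} studied exact sequences, including generalised hypercubes, and their use in gradient tracking. Arbitrary $n$ is handled by Takezawa et al.\ \cite{takezawa}, whose bound \eqref{eq:known} is the one we improve. It is also handled by Jiang et al.\ \cite{jiang}, who place a sparse exchange between two passes of averaging within groups.

The second line changes the model. Bar-Noy, Kipnis and Schieber \cite{barnoy} compute exact sums in $\lceil\log_2n\rceil$ rounds using additional state. Ding et al.\ \cite{ding} build a decentralised stochastic gradient method on this approach, with an auxiliary model at each agent. These protocols can be a few rounds faster than PEG, but they are not sequences of gossip matrices acting on the agents' values. Theorem~\ref{thm:peg} limits the advantage of the additional state to six rounds.

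The third line counts pairwise operations instead of rounds. Ko \cite{ko} studied finite-time consensus as a matrix factorisation problem, and Janzer, Johnson and Leader \cite{janzer} studied a closely related problem for random swaps. Shi et al.\ \cite{shi} proved that pairwise averaging with weight $1/2$ can be exact only if $n$ is a power of two, so other weights are unavoidable when $k=1$.

Some of our ingredients are classical. Grid averaging is standard. The overlap lengths in the cutting protocol are those of the north-west corner rule for transportation problems. The sweeps in APEG finish one end of a path at a time, as in consensus schemes on trees \cite{ko}. The new steps are the peeling schedule, which cuts and merges in the same round, and the commuting factorisation for arbitrary $n$.

\paragraph{Discussion}
Our rounds are symmetric doubly stochastic matrices. They can therefore be used in analyses of decentralised learning that assume contraction over blocks of rounds, such as \cite{koloskova}. They improve the leading constant of the guaranteed block length, and do not change the order of the resulting optimisation rates. Like the earlier exact topologies, they assume synchronous rounds, a known value of $n$, a free choice of partners, and exact arithmetic.

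We have not determined the best additive constant in Theorem~\ref{thm:peg}. For $k=1$, it lies between one and six. We also do not know whether the square-root term in Theorem~\ref{thm:apeg} is necessary.

\appendix
\section{Supplementary Material}

\subsection{Proof of the Splitting Lemma for PEG}\label{ap:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\theta=N/|S|$. A proper nonempty subset has the same mean as $S$ if and only if its complement does. We may therefore assume $1/4\le\theta\le1/2$.

If $k=1$, partition $S$ into groups of four, at most one singleton, and at most one pair. Put the singleton first and the pair last. If $k\ge2$, partition $S$ into groups of three and at most one smaller group, placed last. Call the groups of four, or of three, \emph{full}. There is at least one full group. In $\sigma-1$ rounds, average every group, so that the groups become blocks $B_1,\dots,B_g$.

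We check that the amounts $\gamma_i=\theta|B_i|$ are admissible. The interval of a full block has length at most two, so it meets at most three cells. The interval of any other block has length at most one and has $0$ or $N$ as an endpoint. It therefore meets only one cell.

Every boundary between two intervals is an endpoint of the interval of a full block. If $k=1$, consecutive boundaries are $4\theta\ge1$ apart. The interior of a cell then contains at most one boundary, and the cell meets at most two intervals. If $k\ge2$, consecutive boundaries are $3\theta\ge3/4$ apart, and a cell meets at most three intervals.

One cutting round now gives a set $R$ of $N$ agents. By \eqref{eq:cut}, its sum is $\theta\sum_i|B_i|v_i$, which is $\theta$ times the sum over $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:apeg}}\label{ap:apeg}

The lower bound follows from \eqref{eq:known}. Throughout, we use that $WJ=JW=J$ for every round $W$. Thus a window is exact whenever it contains an exact run of consecutive rounds.

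If $1\le\Lambda<100$, repeating the schedule of Theorem~\ref{thm:peg} gives a window of at most $2(\Lambda+7)\le\Lambda+24\sqrt\Lambda$. Assume now that $\Lambda\ge100$. Then $s\ge10$ and $n\ge2^{s^2}$, so Lemma~\ref{lem:boxes} applies. We identify each phase or operation with the product of its rounds.

\medskip\noindent\textbf{Step 1: The sweeps can overlap.}
Two operations $G_i$ and $G_{i'}$ share a box only if $|i-i'|\le1$. Suppose that such operations belong to sweeps $h<h'$, respectively. Then
\[
i'+2(h'-1)\ \ge\ i-1+2h\ >\ i+2(h-1).
\]
So operations in the same slot use disjoint boxes, and operations that share a box keep their order. Hence $E$ equals the result of running the sweeps one after another. It occupies at most $2p$ slots, that is, at most $98s$ rounds.

\medskip\noindent\textbf{Step 2: The phases commute.}
On each box, the matrices $P_1,\dots,P_s$ average different coordinates, so they commute with each other.

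Consider an operation $G_i$ acting in direction $l$, on lines of lengths $a$ and $b$. Identify the values on $X_i\cup X_{i+1}$ with
\[
(\mathbb R^a\oplus\mathbb R^b)\otimes\mathbb R^Y,
\]
where $Y$ is the common range of the other coordinates. On this space, $G_i=H\otimes I$ and $P_l=(J_{[a]}\oplus J_{[b]})\otimes I$. These commute by Lemma~\ref{lem:exchange}. For $l'\ne l$, the matrix $P_{l'}$ acts only on the second factor, so it also commutes with $G_i$. On all other boxes, $G_i$ is the identity. Thus every $G_i$, and therefore $E$, commutes with every $P_l$.

\medskip\noindent\textbf{Step 3: The phases multiply to $J$.}
After $P_1,\dots,P_s$, every box is a block. By Step 2, the operations $G_i$ preserve this property.

Consider one sweep. At its start, $X_1$ holds its own mean. Suppose that $X_i$ holds the mean of $X_1\cup\dots\cup X_i$ just before $G_i$. Since $\lambda=n_i/n_{i+1}$, the operation $G_i$ leaves $X_{i+1}$ holding the mean of $X_1\cup\dots\cup X_{i+1}$. It does not change that mean. By induction, sweep $h$ leaves $X_{p-h+1}$ holding the mean of $X_1\cup\dots\cup X_{p-h+1}$.

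The first sweep therefore gives $\mu$ to $X_p$ and leaves the union of the other boxes balanced. The second gives $\mu$ to $X_{p-1}$, and so on. After the last sweep, $X_2,\dots,X_p$ hold $\mu$. The box $X_1$ is a balanced block, so it holds $\mu$ too. Hence $EP_s\cdots P_1=J$. By Step 2, any $s+1$ consecutive phases multiply to $J$.

\medskip\noindent\textbf{Step 4: Bound the window.}
By Theorem~\ref{thm:peg} and Lemma~\ref{lem:boxes}, each phase $P_l$ takes at most
\[
\log_{k+1}(4n^{1/s})+7\ \le\ \Lambda/s+9
\]
rounds. A period therefore takes at most $\Lambda+107s$ rounds. Since $\Lambda<(s+1)^2$, every phase takes at most $98s$ rounds. A window whose length is one period plus the longest phase contains $s+1$ consecutive complete phases. Thus $w\le\Lambda+205s\le\Lambda+205\sqrt\Lambda$. \qed

\subsection{Proofs of Intermediary Results for APEG}\label{ap:apeglemmas}

\begin{proof}[Proof of Lemma~\ref{lem:boxes}]
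Let $m$ be the largest integer such that $M=8m+1$ satisfies $4M^s\le n$. Then
\[
M>(n/4)^{1/s}-8\ge2^{s-1}-8\ge40s .
\]
In particular $m\ge5$, and
\[
4M^s\le n<4(M+8)^s\le4\exp(1/5)M^s<5M^s .
\]

The chain begins with the four boxes
\[
[z]\times[M]^{s-1},\qquad z=a_1,\ M,\ 3m,\ m .
\]
For $l=2,\dots,s$ in turn, it continues with the seven boxes
\[
[m]^{l-1}\times[z]\times[M]^{s-l},\qquad z=a_l,\ a_l,\ a_l,\ a_l,\ a_l,\ b_l,\ m .
\]
For $l\ge2$, we will choose integers $4m\le a_l<6m$ and $2m\le b_l<2m+5$. For any such choice, the ratios
\[
\frac{3m}{M},\qquad\frac{m}{3m},\qquad\frac{a_l}{M},\qquad\frac{b_l}{a_l},\qquad\frac{m}{b_l}
\]
all lie in $[1/4,3/4]$.

The seven boxes for $l$ contain $D_lm^{l-1}M^{s-l}$ agents, where $D_l=5a_l+b_l+m$. As $a_l$ and $b_l$ vary, $D_l$ takes every integer value in $[23m,33m)$. Since $10m\ge M$, it takes every residue modulo $M$. Also $m$ and $M$ are coprime. We can therefore choose $D_s,D_{s-1},\dots,D_2$ successively so that
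\[
M^{s-i+1}\quad\text{divides}\quad n-\sum_{l=i}^sD_lm^{l-1}M^{s-l},\qquad i=s,s-1,\dots,2 .
\]
The case $i=2$ gives an integer $a_1$ for which the sizes of all the boxes sum to $n$.

The boxes other than the first have total size at least $M^s$. Since $m<M/8$, their total size is at most
\[
M^s\Bigl(1+\frac12+33\sum_{l\ge2}8^{-l}\Bigr)<2.1\,M^s .
\]
It follows that $1.9M<a_1<4M$, so $M/a_1\in[1/4,3/4]$. The boxes thus form a chain of length $7s-3$. All sides lie between $m$ and $4M\le4n^{1/s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $\theta=|B|/|A|$. If $\theta=1$, put $F=I$ and $R=A$. Otherwise apply Lemma~\ref{lem:split} to $A$ with $N=|B|$. Let $F$ be the product of its rounds, extended by the identity on $B$, and let $R\subseteq A$ be the resulting set. In both cases,
\[
\one_R^\top F=\theta\one_A^\top,\qquad\text{or equivalently}\qquad F^\top\one_R=\theta\one_A .
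\]
Let $W$ match $R$ with $B$, with weight $\lambda$ on every pair, and put
\[
H=F^\top WF .
\]
The matrix $F^\top$ is obtained by running the rounds of $F$ in reverse order. So $H$ takes at most seven rounds, and it is symmetric.

Both $F$ and $F^\top$ fix $\one_A$ and $\one_B$. Hence
\begin{align*}
H(\alpha\one_A+\beta\one_B)
&=F^\top\Bigl(\alpha\one_A+\lambda(\beta-\alpha)\one_R+\bigl(\lambda\alpha+(1-\lambda)\beta\bigr)\one_B\Bigr)\\
&=\bigl(\alpha+\theta\lambda(\beta-\alpha)\bigr)\one_A+\bigl(\lambda\alpha+(1-\lambda)\beta\bigr)\one_B .
\end{align*}
This gives the stated value on $B$. It also shows that $H$ preserves the span of $\one_A$ and $\one_B$. A symmetric matrix commutes with the orthogonal projection onto any subspace that it preserves. Here that projection is $J_A\oplus J_B$.
\end{proof}

\end{document}
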